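\documentclass[a4paper,reqno,12pt]{amsart}
\usepackage{geometry}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title[Power, weights and the donation paradox]{Approximating power by weights without the donation paradox}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
  A power index suffers from the donation paradox if a voter can gain power by giving weight away. We ask whether an
  index without this defect can stay as close to the relative weights as the nucleolus does, i.e., within a constant
  times $\Delta/\min\{q,1-q\}$ in the $\Vert\cdot\Vert_1$-distance, where $\Delta$ is the maximum relative weight and
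  $0<q<1$ is the relative quota. The familiar constructions fail: every index that always selects a normalized
  representation of the game, or a point of the least core, shows the paradox for $28$ voters, and every linear index
  has a worst case error of order at least $\sqrt{\Delta}$. Nevertheless the answer is yes. We construct a positive,
  symmetric and efficient index with the null voter property that is free of the paradox and meets the bound. Our
  estimate extends to simple games that are only approximately weighted.
\end{abstract}

\maketitle

\section{Introduction}

Consider two corporations that decide by simple majority. Each has one large, $18$ medium and $9$ small stockholders.
In the first they own $134$, $8$ and $1$ shares apiece, and in the second $61$, $3$ and $2$. The large stockholder
prefers the second corporation. There, any three small stockholders give her a majority, while in the first all nine
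together do not. Every alliance that helps her in the first corporation also helps her in the second. Yet she owns
$46.7\%$ of the first and only $45.9\%$ of the second. This is not the result of badly chosen numbers. Every
distribution of shares with the winning coalitions of the first corporation gives her more than $\tfrac{13}{28}$, and
every distribution with those of the second gives her less. So a measure of power that follows the weights exactly
must sometimes report a loss when a voter's position improves. The subject of this paper is how closely the weights
can be followed without such errors.

The benchmark is due to Kurz \cite{kurz_approx}. Let $w$ be a vector of relative weights, $\Delta$ its largest entry,
and $0<q<1$ the quota. He studies power indices $\varphi$ for which there is a constant $c$ with
\begin{equation}
  \Vert \varphi([q;w])-w\Vert_1\le \frac{c\,\Delta}{\min\{q,1-q\}}
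  \label{ie_kurz}
\end{equation}
for all weighted games $[q;w]$. Up to the constant, no index has a smaller worst case error, see \cite{kurz_approx}
and \cite[Theorem 5.5]{kurz_diam}. Inequality~(\ref{ie_kurz}) holds for the nucleolus \cite{knn} and for all other
selections from the least core \cite[Corollary 3.10]{kurz_approx}. It also holds for the representation compatible
indices, whose values are themselves weight vectors of the game \cite[Theorem 3.15]{kurz_approx}. To our knowledge
these are the only two classes for which it has been established.

A different requirement goes back to Felsenthal and Machover \cite{fm_postulates}: a voter who hands over some of her
weight to another voter should not become more powerful. A violation is called the \emph{donation paradox}. It has
been observed for the minimum sum representation index \cite{freixas_kaniovski} and for the indices based on average
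representations \cite{kaniovski_kurz}. For general cooperative games, Young \cite{young} showed that a related
monotonicity condition is incompatible with selecting from the core. The Shapley-Shubik index \cite{shapley_shubik} is
free of the paradox. By Neyman's theorem \cite{neyman} it approaches the weights as $\Delta/\min\{q,1-q\}$ tends to
zero, but it does not satisfy Inequality~(\ref{ie_kurz}), see \cite[Corollary 5.7]{kurz_diam}. This leads to a
question that we have not found in the literature:
\begin{quote}
  \emph{Is there a power index that satisfies Inequality~(\ref{ie_kurz}) and is free of the donation paradox?}
\end{quote}

We first show that the failures just listed extend from single indices to whole classes. No representation compatible
index and no selection from the least core avoids the paradox, even on simple majority games with $28$ voters
(Theorem~\ref{thm_compatible}). No linear index satisfies Inequality~(\ref{ie_kurz}). Its worst case error is of order
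at least $\sqrt{\Delta}$, even for quotas between $\tfrac14$ and $\tfrac34$ (Theorem~\ref{thm_linear}).

Our main result, Theorem~\ref{thm_main}, is that the answer is nevertheless positive, and that none of the usual
properties has to be given up. We construct an index $\Psi$ on all simple games that is positive, symmetric and
efficient, has the null voter property, is free of the donation paradox, and satisfies Inequality~(\ref{ie_kurz}) with
an absolute constant, which we do not compute. If the weights decide the outcome only outside a band
$[q,q+\varepsilon]\subset(0,1)$, the bound holds with $\Delta+\varepsilon$ in the numerator and
$\min\{q,1-q-\varepsilon\}$ in the denominator.

The index combines the Shapley-Shubik index with the least core. Voters arrive at random times, as in Owen's formula
\cite{owen}, and we test both for winning and for blocking, in the spirit of the roll calls of \cite{fm_rollcall}. A
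coalition is evaluated by the least core value of the game that it induces on a random sample of earlier voters.
Using a sample only to measure the others is familiar from random sampling auctions \cite{ghw}. The analysis uses the
sorting argument of \cite[Lemma 1]{knn} and \cite[Lemma 3.9]{kurz_approx}, the differentiation formula of Margulis and
Russo \cite{russo}, and an average over the size of the sample, as in Montanari's pinning argument \cite{montanari}.

Section~\ref{sec_prelim} fixes the notation. Section~\ref{sec_main} contains the two impossibility results, the
construction, and the error bound. Consequences are drawn in Section~\ref{sec_implications} and open problems are
listed in Section~\ref{sec_conclusion}. Three longer computations are postponed to Appendix~\ref{sec_delayed}.

\section{Preliminaries}
\label{sec_prelim}

We write $N=\{1,\dots,n\}$ for the set of voters, $x(S)=\sum_{i\in S}x_i$, $S+i=S\cup\{i\}$, $S-i=S\setminus\{i\}$, and
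$(a)_+=\max\{a,0\}$. All constants in $O(\cdot)$ are absolute.

\subsection{Games, power indices and donations}

A \emph{simple game} is a monotone map $v\colon 2^N\to\{0,1\}$ with $v(\emptyset)=0$ and $v(N)=1$. A coalition $S$ is
\emph{winning} if $v(S)=1$ and \emph{losing} otherwise. We put $v^+=v$ and denote the \emph{dual game} by
$v^-(S)=1-v(N\setminus S)$. If $v^-=v$, the game is \emph{constant-sum}. For $w\in\R^n_{\ge0}$ and $0<q\le w(N)$, the
winning coalitions of the \emph{weighted game} $[q;w]$ are those with $w(S)\ge q$. The representation $(q;w)$ is
\emph{normalized} if $w(N)=1$, and then $\Delta=\max_i w_i$. Following \cite{einy_haimanko}, we say that a simple game
is \emph{$\varepsilon$-weighted by $(q;w)$}, where $\varepsilon\ge 0$, $w\in\R^n_{\ge 0}$ and $w(N)=1$, if
$$
  w(S)\ge q\ \text{ for all winning } S\qquad\text{and}\qquad w(S)\le q+\varepsilon\ \text{ for all losing } S.
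$$
A weighted game is $0$-weighted by each of its normalized representations.

A \emph{power index} $\varphi$ assigns a vector $\varphi(v)\in\R^n$ to each simple game, or to each weighted game. It
is \emph{positive} and \emph{efficient} if $\varphi(v)$ is always a probability vector, and \emph{symmetric} if it
commutes with permutations of the voters. It has the \emph{null voter property} if $\varphi_i(v)=0$ whenever
$v(S+i)=v(S)$ for all $S$. It is \emph{representation compatible} on a class of weighted games if, for each $v$ in the
class, $\varphi(v)$ is the weight vector of some normalized representation of $v$. It is \emph{linear} if
$\varphi(v)=\sum_{S\subseteq N}v(S)\,p^S$ for fixed vectors $p^S\in\R^n$. The Shapley-Shubik index and the absolute
Penrose-Banzhaf index are linear, as is every index on simple games that obeys Dubey's transfer axiom \cite{dubey}.

\begin{Definition}
  An index $\varphi$ is \emph{donation-proof} if $\varphi_i([q;w'])\le\varphi_i([q;w])$ whenever $w'$ arises from $w$
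  by moving weight from voter $i$ to another voter. For simple games $u,v$ we write $v\succeq_i u$ if
  $$
    v(S)\ge u(S)\ \text{ for all } S\ni i\qquad\text{and}\qquad v(S)\le u(S)\ \text{ for all } S\not\ni i.
  $$
  An index is \emph{monotone} if $v\succeq_i u$ implies $\varphi_i(v)\ge\varphi_i(u)$.
\end{Definition}

A monotone index is donation-proof. It also never lowers the power of the recipient of a donation, which rules out the
bloc paradox of \cite{fm_postulates}. Our negative result on donations uses only the weaker property, and our positive
result provides the stronger one. Note that $v\succeq_i u$ implies $v^-\succeq_i u^-$.

\subsection{Least core values of subgames}

The \emph{least core} of $v$, called the nucleus in \cite{kurz_approx}, consists of the probability vectors $x$ that
minimize the maximum excess $\max_S\,(v(S)-x(S))$. We need this optimization problem for subgames. For disjoint
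$R,T\subseteq N$ let
\begin{equation}
  \tau_v(R,T)=\max_{x\in\R^R_{\ge0},\ x(R)\le 1}\ \ \min_{S\subseteq R}\ \bigl(1-v(S\cup T)+x(S)\bigr).
  \label{eq_tau}
\end{equation}
So $1-\tau_v(R,T)$ is the smallest possible maximum excess in the game on $R$ that remains when $T$ votes yes and
everybody else outside $R$ votes no. We call $R$ the \emph{ruler}, since $\tau_v(R,T)$ measures which fraction of $R$
the coalition $T$ lacks for a victory. Fix the function
$$
  h(a)=\begin{cases} 0 & \text{if } a\le\frac14,\\
  \sin^2\bigl(\pi(a-\frac14)\bigr) & \text{if } \frac14\le a\le\frac34,\\
  1 & \text{if } a\ge\frac34.\end{cases}
$$
It is weakly increasing, and $h'$ is Lipschitz continuous and vanishes outside $[\frac14,\frac34]$. We set
$f_v(R,T)=h(\tau_v(R,T))$.

\begin{Lemma}
  \label{lemma_basic}
  The number $f_v(R,T)$ depends only on the values $v(S\cup T)$ with $S\subseteq R$, and is weakly decreasing in each
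  of them. Moreover, $1-v(R\cup T)\le f_v(R,T)\le 1-v(T)$.
\end{Lemma}
\begin{proof}
  The first claim is clear from (\ref{eq_tau}). For the second, take $x=0$ and $S=\emptyset$, respectively, and use
  $h(0)=0$ and $h(1)=1$.
\end{proof}

Finally, let $w$ be normalized and let a random set $A$ contain each voter independently with probability $\rho>0$.
Then $w(A)$ has mean $\rho$ and variance at most $\rho\Delta$, so Chebyshev's inequality gives
\begin{equation}
  \Pr\bigl(|w(A)-\rho|\ge\rho/2\bigr)\le 4\Delta/\rho.
  \label{ie_chebyshev}
\end{equation}

\section{Monotone power indices and weights}
\label{sec_main}

Subsection~\ref{subsec_obstructions} excludes the known approaches. The index $\Psi$ is defined in
Subsection~\ref{subsec_index}, and its distance to the weights is bounded in Subsection~\ref{subsec_upper}.

\subsection{Two obstructions}
\label{subsec_obstructions}

We start with the example from the introduction.

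\begin{Theorem}
  \label{thm_compatible}
  On the constant-sum weighted games with $28$ voters, no donation-proof power index is representation compatible,
  and none always selects a point of the least core.
\end{Theorem}
\begin{proof}
  Let $N=\{1\}\cup B\cup C$ with $|B|=18$ and $|C|=9$. For $2\le k\le 9$ we define a constant-sum game $v_k$ by listing
  its losing coalitions that contain voter $1$. They consist of voter $1$ together with either at most $k$ voters of
  $C$, or one voter of $B$ and at most one voter of $C$. The two corporations of the introduction are $v_9$ and $v_2$.

  For $2\le k\le 8$ give weight $48k+3$ to voter $1$, weight $3k-1$ to each voter of $B$, and weight $3$ to each voter
  of $C$. Take half of the total weight, $51k+6$, as the quota. For $D\subseteq B\cup C$ the coalition $D+1$ has less
  than half of the weight if and only if $w(D)<3k+3$, i.e., if and only if it is losing in $v_k$. It has exactly half
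  if and only if $D$ consists of $k+1$ voters of $C$. Fix $j\in B$. Moving weight $\frac14$ from $j$ to $1$ resolves
  these ties in favor of voter $1$ and yields $v_k$. Moving weight $\frac14$ from $1$ to $j$ instead yields $v_{k+1}$.
  Thus, all these games are weighted, and $v_{k+1}$ arises from $v_k$ by a donation of voter $1$. Every donation-proof
  index therefore satisfies
  \begin{equation}
    \varphi_1(v_9)\le\varphi_1(v_2).
    \label{ie_chain}
  \end{equation}

  Let $x$ be the weight vector of a normalized representation of $v_k$. As the game is constant-sum, $x(S)>\frac12$ for
  winning and $x(S)<\frac12$ for losing coalitions. Let $\beta$ and $\gamma$ be the averages of $x$ over $B$ and $C$,
  and put $u=\frac12-x_1$. We average the inequalities over all coalitions of the same composition. For $k=2$ this
  gives $\beta+\gamma<u<3\gamma$, so that
  $$
    1-x_1=18(\beta+\gamma)-9\gamma<15u,\quad\text{i.e.,}\quad x_1<\tfrac{13}{28}.
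  $$
  For $k=9$ it gives $9\gamma<u<\beta+2\gamma$, so that
  $$
    1-x_1=18(\beta+2\gamma)-27\gamma>15u,\quad\text{i.e.,}\quad x_1>\tfrac{13}{28}.
  $$
  Hence a representation compatible index violates Inequality~(\ref{ie_chain}).

  The second claim reduces to the first, cf.\ \cite{peleg}. In a constant-sum weighted game the normalized weights
  have maximum excess below $\frac12$. So a point $x$ of the least core has $x(S)>\frac12$ for all winning $S$, and by
  complementation $x(S)<\frac12$ for all losing $S$. Thus, $(\frac12;x)$ is a normalized representation.
\end{proof}

One may instead try to repair the Shapley-Shubik index by changing its coefficients. This fails too, even if
efficiency, positivity and monotonicity are dropped.

\begin{Theorem}
  \label{thm_linear}
  Let $\varphi$ be a linear power index and let $n$ be even. Then there is a normalized representation $(q;w)$ with
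  $n$ voters, $\frac14\le q\le\frac34$ and $\Delta\le\frac{5}{4n}$ such that
  $$
    \Vert\varphi([q;w])-w\Vert_1\ge\frac{1}{13\sqrt n}.
  $$
\end{Theorem}
\begin{proof}
  Almost equal weights isolate the coefficients belonging to one coalition size and force them to be small. Then the
  index cannot detect a substantial difference of weights. The details are in Appendix~\ref{sec_delayed}.
\end{proof}

For these games the right hand side of Inequality~(\ref{ie_kurz}) is at most $5c/n$.

\subsection{A monotone index}
\label{subsec_index}

In a random order of the voters, the Shapley-Shubik index pays one unit to the voter at whom $1-v(T)$ drops from $1$ to
$0$. We replace this single drop by the gradual decline of $f_v(R,T)$. An index does not know the quota, so we try
rulers of geometrically increasing sizes, for $v$ and its dual at the same time.

For $k\ge1$ let $\ell_k=2^{-k}$ and $I_k=(\ell_k,2\ell_k]$. We call $I_k$ \emph{round $k$}, so that round $k+1$ directly
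precedes round $k$. Choose, all independently and uniformly, an arrival time $U_i\in(0,1]$ for each voter and a cut
$\gamma_k$ in the middle third of each $I_k$. The cut splits $I_k$ into $J_k^+=(\ell_k,\gamma_k]$ and
$J_k^-=(\gamma_k,2\ell_k]$. We ignore the null event that an arrival time equals another one or some $\ell_k$. For a set
$A$ of times let $N(A)=\{i: U_i\in A\}$. For $\sigma\in\{+,-\}$ and $\ell_k\le t\le 2\ell_k$ put
$$
  R_k^\sigma=N\bigl(J_{k+1}^\sigma\bigr)\qquad\text{and}\qquad
  T_k^\sigma(t)=N\Bigl((\ell_k,t]\cup\bigcup_{l>k}J_l^{-\sigma}\Bigr).
$$
These two sets are disjoint and contain only voters who have arrived by time $t$. They satisfy
\begin{equation}
  R_k^\sigma\cup T_k^\sigma(\ell_k)=T_{k+1}^\sigma(\ell_k)\qquad\text{and}\qquad T_1^+(1)\cup T_1^-(1)=N.
  \label{eq_sets}
\end{equation}

We will use the construction twice, so we describe it for a general input. Let $f=(f^+,f^-)$ be a pair of functions of
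two disjoint coalitions $R,T$, both weakly decreasing in $T$. We call $f$ \emph{admissible} if there are simple games
$u_+,u_-$ such that
\begin{equation}
  1-u_\sigma(R\cup T)\le f^\sigma(R,T)\le 1-u_\sigma(T)
  \label{ie_admissible}
\end{equation}
for all $\sigma,R,T$, and $u_+(S)+u_-(N\setminus S)\ge1$ for all $S$. For an admissible pair define
$$
  g_k(t)=\prod_{\sigma}f^\sigma\bigl(R_k^\sigma,T_k^\sigma(t)\bigr)\qquad\text{and}\qquad
  G(t)=g_k(t)\prod_{l>k}g_l(2\ell_l)\quad\text{for } t\in I_k.
$$
All but finitely many factors equal $f^\sigma(\emptyset,\emptyset)=1$. Voter $i$ is paid the drop
$D_i=G(U_i-)-G(U_i)$, and we set $\Phi_i(f)=\E D_i$. Explicitly, if $U_i\in I_k$, then
\begin{equation}
  D_i=P\cdot(a^+a^--b^+b^-),
  \label{eq_drop}
\end{equation}
where
$$
  P=\prod_{l>k}g_l(2\ell_l),\qquad a^\sigma=f^\sigma\bigl(R_k^\sigma,T_k^\sigma(U_i)-i\bigr),\qquad
  b^\sigma=f^\sigma\bigl(R_k^\sigma,T_k^\sigma(U_i)\bigr).
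$$

\begin{Lemma}
  \label{lemma_efficient}
  For an admissible pair we have $D_i\ge0$, $\sum_{i:U_i\le t}D_i=1-G(t)$ for all $t$, and $G(1)=0$. In particular,
  $\Phi(f)$ is a probability vector.
\end{Lemma}
\begin{proof}
  We have $D_i\ge0$ since $a^\sigma\ge b^\sigma\ge 0$. The function $G$ equals $1$ near $0$, and inside a round it
  changes only at arrival times. At the start of round $k$ it is multiplied by $g_k(\ell_k)$. If this factor is less
  than $1$, then (\ref{ie_admissible}) and (\ref{eq_sets}) show that $T_{k+1}^\sigma(\ell_k)$ is winning in $u_\sigma$
  for some $\sigma$. But then $g_{k+1}(\ell_k)=0$, so $G$ was already zero. Hence all drops of $G$ are paid to voters.
  By (\ref{eq_sets}), $T_1^\sigma(1)$ is winning in $u_\sigma$ for some $\sigma$, which gives $G(1)=0$.
\end{proof}

By Lemma~\ref{lemma_basic} the pair $(f_{v^+},f_{v^-})$ is admissible, with $u_\sigma=v^\sigma$.

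\begin{Definition}
  For a simple game $v$ let $\Psi(v)=\Phi(f_{v^+},f_{v^-})$.
\end{Definition}

\begin{Proposition}
  \label{prop_axioms}
  The index $\Psi$ is positive, efficient, symmetric and monotone, and it has the null voter property.
\end{Proposition}
\begin{proof}
  The first two properties follow from Lemma~\ref{lemma_efficient}. Symmetry holds because the arrival times are
  exchangeable. A null voter of $v$ is also null in $v^-$, so that $a^\sigma=b^\sigma$ in (\ref{eq_drop}).

  Let $v\succeq_i u$, so that $v^\sigma\succeq_i u^\sigma$ for both signs, and fix the arrival times and cuts. The
  numbers $P,a^+,a^-$ involve only coalitions without $i$, and $b^+,b^-$ only coalitions with $i$. By
  Lemma~\ref{lemma_basic}, passing from $u$ to $v$ weakly increases the former and weakly decreases the latter. Both
  factors in (\ref{eq_drop}) are non-negative, so $D_i$ weakly increases.
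\end{proof}

\subsection{An upper bound for the distance to the weights}
\label{subsec_upper}

Throughout this subsection $v$ is $\varepsilon$-weighted by $(q;w)$, and
$$
  q^+=q,\qquad q^-=1-q-\varepsilon,\qquad \mu=\min\{q^+,q^-\}>0,\qquad \delta=\Delta+\varepsilon.
$$
Then $v^\sigma$ is $\varepsilon$-weighted by $(q^\sigma;w)$ for both signs. We abbreviate $f^\sigma=f_{v^\sigma}$ and
compare it with a version that reads the weights directly:
$$
  \hat f^\sigma(R,T)=h\left(\frac{q^\sigma-w(T)}{w(R)}\right).
$$
If $w(R)=0$, this is to be read as $1$ for $w(T)<q^\sigma$ and as $0$ otherwise. The pair $\hat f$ is admissible with
$u_\sigma=[q^\sigma;w]$, because $q^++q^-\le 1$. All quantities belonging to $\hat f$ carry a hat.

Let $m$ be the integer with $\mu/4\le\ell_m<\mu/2$. Then $\sum_{k\le m}1/\ell_k\le 8/\mu$. Let $\mathcal A$ be the event
that the voters who arrive by time $\ell_m$ have total weight less than $\mu$. On $\mathcal A$ all factors $\hat g_k$
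with $k>m$ equal $1$, and Inequality~(\ref{ie_chebyshev}) gives
\begin{equation}
  \Pr(\mathcal A\text{ fails})\le 16\Delta/\mu.
  \label{ie_early}
\end{equation}

\begin{Lemma}
  \label{lemma_ideal}
  We have $\Vert\Phi(\hat f)-w\Vert_1=O(\Delta/\mu)$.
\end{Lemma}
\begin{proof}
  Outside an event of probability $O(\Delta/\mu)$, the function $\hat G$ depends smoothly on the weights of the sets
  involved. A first order expansion gives the claim, see Appendix~\ref{sec_delayed}.
\end{proof}

It remains to control the error $e^\sigma=f^\sigma-\hat f^\sigma$. Its size is easy to bound, but that is not enough,
since $\Psi$ is built from $n$ differences of $f^\sigma$. The next lemma bounds a sum of such differences in one
direction. Let $d(R)=\min\{1,\delta/w(R)\}$, with $d(R)=1$ if $w(R)=0$.

\begin{Lemma}
  \label{lemma_one_sided}
  For $e=e^\sigma$ and all disjoint $R,T$ we have $0\le e(R,T)=O(d(R))$ and
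  $$
    \sum_{i\in R}\Bigl[\bigl(e(R,T)-e(R-i,T)\bigr)_++\bigl(e(R,T)-e(R-i,T+i)\bigr)_+\Bigr]=O(d(R)).
  $$
\end{Lemma}
\begin{proof}
  A maximizer in (\ref{eq_tau}) is close to the relative weights of the ruler, and it can be reused when one voter
  leaves the ruler. See Appendix~\ref{sec_delayed}.
\end{proof}

The random cuts allow us to reverse the direction. If removing a voter from the ruler cannot lower the error by much,
then on average it cannot raise it by much either, because the error is bounded.

\begin{Lemma}
  \label{lemma_average}
  Fix $k\ge1$, $t\in I_k$ and $\sigma$. With $e=e^\sigma$, $R=R_k^\sigma$ and $T=T_k^\sigma(t)$ we have
  $$
    \sum_{i\in N}\E\bigl(e(R-i,T+i)-e(R-i,T-i)\bigr)_+=O\bigl(\delta/\ell_k^2\bigr).
  $$
\end{Lemma}
\begin{proof}
  Condition on all cuts except $\gamma_{k+1}$. The length $\rho$ of $J_{k+1}^\sigma$ is uniform on
  $[\lambda,2\lambda]$, where $\lambda=\ell_k/6$. Given $\rho$, each voter independently lies in $R$ with probability
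  $\rho$, in $T$ with probability $\beta-\rho$, and in neither with probability $1-\beta$, where $\beta$ does not
  depend on $\rho$. Write $\E_\rho$ for the corresponding expectation. By (\ref{ie_chebyshev}),
  \begin{equation}
    \E_\rho\, d(R)\le\frac{4\Delta}{\rho}+\frac{2\delta}{\rho}\le\frac{6\delta}{\lambda}.
    \label{ie_mean_d}
  \end{equation}
  Let
  $$
    X_i=e(R+i,T-i),\qquad Y_i=e(R-i,T+i),\qquad Z_i=e(R-i,T-i).
  $$
  These variables are independent of the event $i\in R$, and on this event $X_i=e(R,T)$. So
  Lemma~\ref{lemma_one_sided} and (\ref{ie_mean_d}) yield
  \begin{align*}
    \sum_{i\in N}\E_\rho\bigl[(X_i-Y_i)_++(X_i-Z_i)_+\bigr]
    &=\frac1\rho\,\E_\rho\sum_{i\in R}\bigl[(X_i-Y_i)_++(X_i-Z_i)_+\bigr]\\
    &=O(\delta/\lambda^2).
  \end{align*}
  The expectation $\E_\rho\,e(R,T)$ is affine in the distribution of each single voter, so that
  $\frac{\partial}{\partial\rho}\E_\rho\,e(R,T)=\sum_i\E_\rho(X_i-Y_i)$. Using $e\ge0$, Lemma~\ref{lemma_one_sided} and
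  (\ref{ie_mean_d}) again, we get
  $$
    \frac1\lambda\int_\lambda^{2\lambda}\sum_{i\in N}\E_\rho(Y_i-X_i)\,\mathrm d\rho
    =\frac{\E_\lambda\,e(R,T)-\E_{2\lambda}\,e(R,T)}{\lambda}\le O(\delta/\lambda^2).
  $$
  The claim follows from $(Y_i-Z_i)_+\le(Y_i-X_i)+(X_i-Y_i)_++(X_i-Z_i)_+$.
\end{proof}

\begin{Theorem}
  \label{thm_main}
  The index $\Psi$ is positive, efficient, symmetric and monotone, hence donation-proof, and it has the null voter
  property. There is an absolute constant $c$ such that
  $$
    \Vert\Psi(v)-w\Vert_1\le\frac{c\,(\Delta+\varepsilon)}{\min\{q,1-q-\varepsilon\}}
  $$
  for every simple game $v$ that is $\varepsilon$-weighted by $(q;w)$ with $0<q\le q+\varepsilon<1$. In particular,
  $\Psi$ satisfies Inequality~(\ref{ie_kurz}).
\end{Theorem}
\begin{proof}
  In view of Proposition~\ref{prop_axioms} and Lemma~\ref{lemma_ideal} it suffices to prove
  $\Vert\Phi(\hat f)-\Psi(v)\Vert_1=O(\delta/\mu)$. Both are probability vectors, so
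  $$
    \Vert\Phi(\hat f)-\Psi(v)\Vert_1=2\sum_{i\in N}\bigl(\E(\hat D_i-D_i)\bigr)_+\le2\sum_{i\in N}\E(\hat D_i-D_i)_+.
  $$
  The voters with $U_i\le\ell_m$ contribute at most $\E(1-\hat G(\ell_m))\le16\Delta/\mu$ to the last sum, by
  Lemma~\ref{lemma_efficient} and (\ref{ie_early}).

  Now let $U_i=t\in I_k$ with $k\le m$. We rewrite (\ref{eq_drop}) as
  $$
    D_i=Pa^-\,(a^+-b^+)+Pb^+\,(a^--b^-),
  $$
  and likewise for $\hat D_i$. All differences in brackets are non-negative. Since $f^\sigma\ge\hat f^\sigma$, we have
  $0\le\hat P\hat a^-\le Pa^-\le1$ and $0\le\hat P\hat b^+\le Pb^+\le1$. Thus,
  \begin{align*}
    (\hat D_i-D_i)_+&\le\sum_\sigma\bigl((\hat a^\sigma-\hat b^\sigma)-(a^\sigma-b^\sigma)\bigr)_+\\
    &=\sum_\sigma\Bigl(e^\sigma\bigl(R_k^\sigma-i,T_k^\sigma(t)+i\bigr)
      -e^\sigma\bigl(R_k^\sigma-i,T_k^\sigma(t)-i\bigr)\Bigr)_+.
  \end{align*}
  For fixed $t$, the last expression depends only on the cuts and on the arrival times of the other voters. So
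  conditioning on $U_i=t$ does not change its distribution. Integrating over $t$ and applying
  Lemma~\ref{lemma_average}, we bound the remaining contribution by
  \begin{equation*}
    \sum_{k\le m}\ell_k\cdot O\bigl(\delta/\ell_k^2\bigr)=O(\delta/\mu).\qedhere
  \end{equation*}
\end{proof}

\section{Implications of the upper bound}
\label{sec_implications}

In \cite{kurz_approx} it is asked whether the approximation results carry over to $\alpha$-roughly weighted games
\cite{freixas_kurz}. For $\Psi$ they do: take $\varepsilon=(\alpha-1)q$ in Theorem~\ref{thm_main}.

\begin{Corollary}
  Let $w$ be normalized and $0<q\le\alpha q<1$. If all coalitions of weight below $q$ are losing in the simple game
  $v$ and all coalitions of weight above $\alpha q$ are winning, then
  $$
    \Vert\Psi(v)-w\Vert_1\le\frac{c\,\bigl(\Delta+(\alpha-1)q\bigr)}{\min\{q,1-\alpha q\}}.
  $$
\end{Corollary}

The existence of $\Psi$ also says something about the classical indices. By Theorem~\ref{thm_compatible} the nucleolus
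and the representation compatible indices cannot avoid the donation paradox. However, their violations are covered by
a small allowance that depends only on the game and is shared by all voters.

\begin{Corollary}
  Let $\varphi$ satisfy Inequality~(\ref{ie_kurz}) with a constant $c'$. Then one can assign a vector
  $r(v)\in\R^n_{\ge0}$ to each weighted game $v$ such that
  \begin{itemize}
    \item[(i)] $\Vert r(v)\Vert_1\le(c+c')\Delta/\min\{q,1-q\}$ for each normalized representation $(q;w)$ of $v$ with
               $q<1$;
    \item[(ii)] $\varphi_i(u)-\varphi_i(v)\le r_i(u)+r_i(v)$ for all weighted games with $v\succeq_i u$.
  \end{itemize}
\end{Corollary}
\begin{proof}
  Take $r_i(v)=|\varphi_i(v)-\Psi_i(v)|$, and use the triangle inequality and the monotonicity of $\Psi$.
\end{proof}

Note that (ii) applies to any sequence of donations by voter $i$, however often the representation is changed between
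them.

\section{Conclusions and open problems}
\label{sec_conclusion}

Exact agreement of power and weights is incompatible with a sensible response to donations. Approximate agreement is
compatible with it, and at the best order that any index can reach. Linearity, on the other hand, raises the worst
case error from order $\Delta$ to order at least $\sqrt\Delta$.

The index $\Psi$ was designed to settle a question of existence. We have made no attempt to control the constant $c$,
and the bound is of no numerical use for committees of moderate size. It would be interesting to know whether
monotonicity forces a larger constant than the value $2$ that is known for the nucleolus, and whether a simpler index
works. We also do not know the smallest number of voters for which Theorem~\ref{thm_compatible} holds. Finally, one may
strengthen monotonicity in the manner of Young \cite{young} and require that the power of a voter depends only on the
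set of coalitions in which she is decisive. Our construction is not designed for this, and we leave open whether such
an index can satisfy Inequality~(\ref{ie_kurz}).

\appendix

\section{Delayed proofs}
\label{sec_delayed}

\begin{proof}[Proof of Theorem~\ref{thm_linear}]
  Let $\eta$ be the supremum of $\Vert\varphi([q;w])-w\Vert_1$ over all representations allowed in the theorem. We show
  $\eta>1/(13\sqrt n)$. Averaging $\varphi$ over all relabelings of the voters preserves linearity and does not
  increase $\eta$. So we may assume that $p^S_i$ depends only on $|S|$ and on whether $i\in S$.

  Fix $z\in\{-1,1\}^n$ with $z(N)=0$. Then $\sum_i z_ip_i^S$ equals $z(S)$ times a number depending only on $|S|$. Let
  $S_k$ be a uniformly random coalition of size $k$ and $Z_k=z(S_k)$. There are real numbers $\beta_k$ such that
  $$
    \sum_i z_i\varphi_i(v)=\sum_k\beta_k\,\E\bigl[v(S_k)Z_k\bigr]
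  $$
  for all $v$. Put $M_k(\theta)=\E[Z_k\mathbf 1\{Z_k\ge\theta\}]$. The variable $Z_k$ is symmetric and $|Z_k|\le n/2$.
  Hence $M_k\ge0$, $M_k(\theta)=0$ for $|\theta|>n/2$, and
  $$
    M_k(0)=\tfrac12\E|Z_k|,\qquad\int_{\R}M_k(\theta)\,\mathrm d\theta=\E Z_k^2.
  $$
  To compare these two quantities, pair each voter having $z_i=1$ with one having $z_i=-1$. Given that $S_k$ splits
  exactly $J$ pairs, $Z_k$ is a sum of $J\le n/2$ independent signs. Its second moment is then $J$ and its fourth
  moment is at most $3J^2$, so by H\"older's inequality its first absolute moment is at least $\sqrt{J/3}$. Averaging
  over $J$ gives $\E Z_k^2\le\sqrt{3n/2}\;\E|Z_k|$.

  For $0<a\le\frac14$ and $n/4\le s\le 3n/4$ consider the weights $w_i=(1+az_i)/n$ and the quota $s/n$. A coalition $S$
  wins if and only if $|S|+az(S)\ge s$, and $\sum_iz_iw_i=a$. Therefore
  \begin{equation}
    \Bigl|\sum_k\beta_kM_k\Bigl(\frac{s-k}{a}\Bigr)-a\Bigr|\le\eta.
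    \label{ie_layers}
  \end{equation}
  Taking $s=k$ and $a\to0$ yields $|\beta_k|\,\E|Z_k|\le2\eta$, and so $|\beta_k|\,\E Z_k^2\le\eta\sqrt{6n}$, for all
  integers $n/4\le k\le3n/4$. Now take $a=\frac14$ and integrate (\ref{ie_layers}) over $3n/8\le s\le5n/8$. Only those
  integers $k$ contribute, and there are at most $n$ of them. We obtain
  $$
    \frac n4\Bigl(\frac14-\eta\Bigr)\le\sum_{n/4\le k\le 3n/4}|\beta_k|\cdot\frac14\,\E Z_k^2
    \le\frac n4\,\eta\sqrt{6n}.
  $$
  Thus, $\eta\ge1/(4+4\sqrt{6n})>1/(13\sqrt n)$, since $n\ge2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lemma_ideal}]
  For $k\le m$ and $r,z\ge0$ put
  $$
    F_k^\sigma(r,z)=h\left(\frac{q^\sigma-z}{\max\{r,\ell_k/12\}}\right).
  $$
  Recall that $h'$ is Lipschitz continuous and vanishes outside $[\frac14,\frac34]$. Hence $F_k^\sigma$ is Lipschitz
  continuous in $(r,z)$ with constant $O(1/\ell_k)$, and $\partial F_k^\sigma/\partial z$ is Lipschitz continuous in
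  $(r,z)$ with constant $O(1/\ell_k^2)$.

  Define $\tilde G$ like $\hat G$, but with $\hat f^\sigma(R,T)$ replaced by $F_k^\sigma(w(R),w(T))$ in each round
  $k\le m$ and by $1$ in each round $k>m$. Let $\tilde D_i=\tilde G(U_i-)-\tilde G(U_i)$ and
  $\tilde\Phi_i=\E\tilde D_i$. Since $\tilde G$ is weakly decreasing with values in $[0,1]$, we have $\tilde D_i\ge0$
  and $\sum_i\tilde D_i\le1$. Moreover, $\tilde G=\hat G$ if $\mathcal A$ occurs and $w(R_k^\sigma)\ge\ell_k/12$ for all
  $k\le m$ and both signs. The interval $J_{k+1}^\sigma$ has length at least $\ell_k/6$. So by (\ref{ie_chebyshev}) and
  (\ref{ie_early}) these conditions fail with probability at most
  $16\Delta/\mu+\sum_{k\le m}48\Delta/\ell_k=O(\Delta/\mu)$. This shows
  \begin{equation}
    \Vert\tilde\Phi-\Phi(\hat f)\Vert_1=O(\Delta/\mu).
    \label{ie_tilde}
  \end{equation}

  Fix $t\in I_k$ with $k\le m$. For $\xi\ge0$ let $H_t(\xi)$ be the value that $\tilde G(t)$ takes if $\xi$ is added to
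  the second argument of the two factors of round $k$. Let $H_{t,i}(\xi)$ be the same quantity with voter $i$ deleted
  from all sets. It does not depend on $U_i$, and if $U_i=t$, then
  $$
    \tilde D_i=H_{t,i}(0)-H_{t,i}(w_i)=-w_iH_{t,i}'(0)+O\bigl(w_i\Delta/\ell_k^2\bigr).
  $$
  Next we compare $H_{t,i}'(0)$ with $H_t'(0)$, without conditioning on $U_i$. Each is a product of factors in $[0,1]$
  from the rounds $l$ with $k<l\le m$ and of one derivative of size $O(1/\ell_k)$ from round $k$. Deleting voter $i$
  affects round $l$ only if $U_i\le2\ell_l$, which has probability $2\ell_l$. In that case it changes the factors of a
  round $l>k$ by $O(\Delta/\ell_l)$, and for $l=k$ it changes the derivative by $O(\Delta/\ell_k^2)$. Hence
  $$
    \E\bigl|H_{t,i}'(0)-H_t'(0)\bigr|\le\sum_{l=k}^m2\ell_l\cdot O\Bigl(\frac{\Delta}{\ell_l\,\ell_k}\Bigr)
    =O\bigl(m\Delta/\ell_k\bigr).
  $$
  The number $K=-\int_{\ell_m}^1\E H_t'(0)\,\mathrm dt$ does not depend on $i$. Integrating over $t$ gives
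  $$
    |\tilde\Phi_i-Kw_i|\le w_i\sum_{k\le m}O\bigl(\Delta/\ell_k+m\Delta\bigr)=w_i\cdot O(\Delta/\mu),
  $$
  where we used $m^2\le2^{m+1}\le8/\mu$. With (\ref{ie_tilde}) we conclude
  $\Vert\Phi(\hat f)-Kw\Vert_1=O(\Delta/\mu)$. The entries of both $\Phi(\hat f)$ and $w$ sum to one, so
  $|K-1|=O(\Delta/\mu)$, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lemma_one_sided}]
  We drop the sign $\sigma$ from $v^\sigma,q^\sigma,f^\sigma,\hat f^\sigma$ and write $\tau=\tau_v(R,T)$ and $d=d(R)$.
  If $w(R)>0$, let
  $$
    y_i=\frac{w_i}{w(R)}\quad(i\in R)\qquad\text{and}\qquad s=\frac{q-w(T)}{w(R)},
  $$
  so that $e(R,T)=h(\tau)-h(s)$.

  \emph{Step 1: $e\ge0$.} If $w(R)>0$, then $y(S)\ge s$ whenever $S\cup T$ is winning. Using $y$ in (\ref{eq_tau}) gives
  $\tau\ge\min\{1,s\}$, and so $h(\tau)\ge h(s)$. If $w(R)=0$, then either $\hat f(R,T)=0$, or $R\cup T$ is losing and
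  $f(R,T)=1$.

  So the lemma is trivial if $R=\emptyset$ or $e(R,T)=0$, and we exclude these cases. Let $x$ be a maximizer in
  (\ref{eq_tau}). By increasing an entry we may assume $x(R)=1$. We have $x(S)\ge\tau$ for all $S\subseteq R$ such that
  $S\cup T$ is winning.

  \emph{Step 2: removing one voter.} For $\theta\in\{0,1\}$ let $\kappa_\theta(a)=(a-\theta)h'(a)$. This function is
  bounded and Lipschitz continuous on $\R$. Uniformly for $a\in\R$ and $0\le z\le\frac12$ we have
  \begin{equation}
    h\Bigl(\frac{a-\theta z}{1-z}\Bigr)=h(a)+\kappa_\theta(a)\,z+O(z^2).
    \label{eq_taylor}
  \end{equation}
  For $0\le a\le1$ this is Taylor's formula. For $a<0$ and for $a>1$ it holds without an error term.

  Let $i\in R$, $T_0=T$ and $T_1=T+i$. If $S\subseteq R-i$ and $S\cup T_\theta$ is winning, then
  $x(S)\ge\tau-\theta x_i$. For $x_i\le\frac12$ we use the restriction of $x/(1-x_i)$ to $R-i$ in (\ref{eq_tau}) and get
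  $$
    \tau_v(R-i,T_\theta)\ge\min\Bigl\{1,\frac{\tau-\theta x_i}{1-x_i}\Bigr\}.
  $$
  By (\ref{eq_taylor}),
  \begin{equation}
    f(R-i,T_\theta)\ge h(\tau)+\kappa_\theta(\tau)\,x_i-O(x_i^2).
    \label{ie_f}
  \end{equation}
  This also holds for $x_i>\frac12$, as all terms are bounded. If $w(R)=0$, then $d=1$ and
  $\hat f(R-i,T_\theta)=\hat f(R,T)$, so the lemma follows by summing (\ref{ie_f}) over $i$.

  Now let $w(R)>0$. For $y_i\le\frac12$ we have $\hat f(R-i,T_\theta)=h\bigl((s-\theta y_i)/(1-y_i)\bigr)$, and thus
  $$
    \hat f(R-i,T_\theta)=h(s)+\kappa_\theta(s)\,y_i+O(y_i^2).
  $$
  Again this is trivially true for $y_i>\frac12$. Together with (\ref{ie_f}) we obtain
  \begin{equation}
    e(R,T)-e(R-i,T_\theta)\le\kappa_\theta(s)\,y_i-\kappa_\theta(\tau)\,x_i+O(x_i^2+y_i^2).
    \label{ie_difference}
  \end{equation}
  The right hand side is $O(x_i+y_i)$, and $e\le1$. This proves the lemma if $d\ge\frac18$.

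  \emph{Step 3: the case $d<\frac18$.} Here $d=\delta/w(R)$. From $e(R,T)>0$ we get $\tau>\frac14$, $s<\frac34$ and
  $s<\tau$. Sort the voters of $R$ with positive weight by increasing ratio $x_i/y_i$. Let $L\colon[0,1]\to\R$ be the
  piecewise linear function with $L(y(A))=y(A)-x(A)$ for all initial segments $A$ of this order. Then $L$ is concave,
  $L(0)=0$ and $L(1)\ge0$. So $L\ge0$, and
  $$
    \max L=\sum_{i\in R}(y_i-x_i)_+=\tfrac12\Vert x-y\Vert_1.
  $$
  Let $S$ be the shortest initial segment with $w(S\cup T)>q+\varepsilon$. It exists because $s+d<1$. The coalition
  $S\cup T$ is winning, so $x(S)\ge\tau>0$ and $S\neq\emptyset$. By minimality, $w(S\cup T)\le q+\delta$. With
  $a=y(S)$ we therefore have
  $$
    s<\tau\le x(S)\le a\le s+d.
  $$
  This gives $\tau-s\le d$, and hence $e(R,T)=O(d)$. It also gives $\frac14<a<\frac78$ and $L(a)\le d$. By concavity
  $L(a)\ge\min\{a,1-a\}\max L$, so that $\Vert x-y\Vert_1\le16d$.

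  Finally, $y_i\le d$ and $x_i^2\le y_i^2+2|x_i-y_i|$. As $\kappa_\theta$ is bounded and Lipschitz continuous, the
  right hand side of (\ref{ie_difference}) is $O(|x_i-y_i|+d\,y_i)$. Summing over $i\in R$ and $\theta\in\{0,1\}$ gives
  $O(d)$.
\end{proof}

\end{document}
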